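# Near-Gaussian Fermionic Unitaries are Learnable at the Heisenberg Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Iyer showed that an $n$-mode fermionic unitary of Gaussian dimension at least $2n-t$ can be learned to diamond distance $\varepsilon$ in time $\mathrm{poly}(n,2^t,1/\varepsilon)$. That algorithm makes roughly $n^6 2^t/\varepsilon^6$ queries, and it was left open whether the dependence on $n$ and $t$ can be made additive.

We give a proper learning algorithm, also running in time $\mathrm{poly}(n,2^t,1/\varepsilon)$, that makes
$$O\!\left(\frac{n^2+2^t+n\,2^{t/2}\,\mathrm{polylog}\,n}{\varepsilon}\right)$$
queries, none of them inverted or controlled. We also prove that $\Omega((n^2+2^t)/\varepsilon)$ queries are necessary. This determines the query complexity up to a constant factor unless $t=2\log_2 n\pm O(\log\log n)$, and up to a $\mathrm{polylog}\,n$ factor in that window.

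## 1 Introduction

Learning an arbitrary unitary of dimension $d$ to diamond distance $\varepsilon$ takes $\Theta(d^2/\varepsilon)$ queries [HKOT23]. The cost is the number of parameters divided by the error, and this $1/\varepsilon$ dependence is called Heisenberg scaling. Since $d$ is exponential in the size of a many-body system, one would like the same law to hold, with an efficient algorithm, for physically relevant families that have few parameters.

Fermionic Gaussian unitaries, which describe non-interacting fermions, are such a family. Oszmaniec, Dangniam, Morales, and Zimborás learned them with about $n^5/\varepsilon^2$ queries [ODMZ22]. Christensen and Zhao reduced this to about $n^3/\varepsilon$ [CZ26]. Most recently, He, Li, and Yang obtained $O(n^2/\varepsilon)$ parallel queries, in a theorem that does not address running time [HLY26]. Both Heisenberg-limited results rely on the fact that Gaussian unitaries form a group.

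Much less is known once interactions are allowed. Mele and Herasymenko learned states prepared with few non-Gaussian gates and asked about the corresponding unitaries [MH24]. Iyer [Iye25] and Austin, Morales, and Gorshkov [AMG25] gave polynomial-time algorithms, the latter for a constant number of such gates. Iyer's theorem covers the larger class $\mathcal G_t$ of unitaries of *Gaussian dimension* at least $2n-t$, meaning that they act linearly on $2n-t$ orthogonal rotated Majorana operators. A circuit with $g$ non-Gaussian $\kappa$-local gates lies in $\mathcal G_{2\kappa g}$.

The class $\mathcal G_t$ has $\Theta(n^2+2^t)$ parameters, whereas the algorithm of [Iye25] spends on the order of $n^6t^42^t\log(n/\delta)/\varepsilon^6$ queries on its first step. We know of no better bound for $\mathcal G_t$ in the literature. Heisenberg scaling is known for other compressible classes, such as juntas and unitaries of low Pauli dimension [GL25], but there the hidden structure is discrete. In $\mathcal G_t$ it is continuous, and the class is not closed under multiplication.

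### 1.1 Main Results

#### Efficient Learning

**Theorem 1.1.** There are a constant $C$ and an algorithm with the following guarantee. Given $0\le t\le 2n$, $\varepsilon,\delta\in(0,1/3]$, and query access to $U\in\mathcal G_t$, it outputs a circuit for a unitary $\hat U\in\mathcal G_t$ such that $\mathrm{dist}_\diamond(U,\hat U)\le\varepsilon$ with probability at least $1-\delta$. It runs in time $\mathrm{poly}(n,2^t,1/\varepsilon,\log(1/\delta))$ and makes
$$O\!\left(\frac{n^2+2^t+n\,2^{t/2}\log^C(2n)}{\varepsilon}\,\log\frac1\delta\right)$$
queries to $U$. It uses neither $U^\dagger$ nor controlled-$U$.

The numerator is always $O(n^2+(t+1)^{2C}2^t)$, so the query count decouples in the way asked for in [Iye25]. For example, when $t\le1.99\log_2 n$ the algorithm makes $O(n^2/\varepsilon)$ queries at constant $\delta$, the same order as for Gaussian unitaries. The learner is also proper for every $t$, whereas that of [Iye25] may lose one dimension when $t$ is odd.

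As in [Iye25], we do not assume that $U$ preserves parity, and we allow ancillas. Unlike that algorithm, ours applies $U$ many times in sequence and measures many registers jointly.

#### A Lower Bound

**Theorem 1.2.** There is a constant $\varepsilon_0>0$ such that, for all $n\ge1$, $0\le t\le2n$, and $\varepsilon\le\varepsilon_0$, learning $\mathcal G_t$ to diamond distance $\varepsilon$ with probability $2/3$ requires $\Omega((n^2+2^t)/\varepsilon)$ queries. This holds even with inverse and controlled queries, and even if the output is an arbitrary unitary.

The term $2^t/\varepsilon$ comes from [HKOT23], and we prove the term $n^2/\varepsilon$. At constant $\delta$, the two theorems match up to a constant whenever $2^{t/2}\le n/\log^C(2n)$ or $2^{t/2}\ge n\log^C(2n)$.

### 1.2 Technical Overview

We start from the compression lemma of [MH24, Iye25]. It writes $U=G_A(\mathbb 1\otimes u)G_B^\dagger$, with $G_A,G_B$ Gaussian and a *core* $u$ of dimension $d=2^{\lceil t/2\rceil}$. The Gaussian factors can be read from the correlation matrix $M$ of $U$, and $U$ acts linearly exactly on the kernel of $D=\mathbb 1-M^\intercal M$.

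Following [HKOT23], we keep a hypothesis $\hat U$ of error $\theta$, and halve the error by studying about $1/\theta$ repetitions of $V=U\hat U^\dagger$. There are three obstacles.

- Powers of $V$ can have Gaussian dimension zero.
- Even $V$ can have a core of dimension $d^2$, so tomography of that core would cost $d^4$ rather than $d^2$.
- The matrix $D$ is quadratic in the nonlinear part of $U$. Locating its kernel from an additive estimate of $M$ calls for precision about $\theta^2/d$, which rules out Heisenberg scaling.

Each stage of our algorithm avoids these obstacles as follows.

1. We estimate $M$ to accuracy about $\theta/n$ outside an unknown subspace of polylogarithmic dimension. Each refinement multiplies this dimension by a constant, so we use a schedule with only doubly logarithmically many refinements.
2. We repair the exceptional subspace with a coarser estimate of $M$, extrapolated from powers of $V$.
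3. We prepare a state whose *amplitudes* are the nonlinear part of $U$, magnified by about $1/\theta$. To do so we insert a commutator at a superposition of times in a fixed sequence of queries. Relative-error tomography of one register then locates the kernel of $D$.
4. We construct new Gaussian factors and learn a new core of dimension $d$. No eigengap is needed.

Steps 1 and 2 use a joint measurement that estimates a correlation matrix to constant operator-norm error from $O(n)$ queries. Section 3 proves the structural result behind step 4, Section 4 develops the subroutines, and Section 5 assembles them.

### 1.3 Open Questions

Our bounds leave a polylogarithmic gap when $2^t$ is close to $n^2$.

**Question.** Is the query complexity of learning $\mathcal G_t$ equal to $\Theta((n^2+2^t)/\varepsilon)$ for every $t$?

The Gaussian learners of [CZ26] respect parity superselection and can work with a single ancillary mode. Our algorithm needs a general quantum computer.

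**Question.** How many queries are needed to learn $\mathcal G_t$ under those restrictions?

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ for the operator, Frobenius, and trace norms. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. Throughout, $d=2^{\lceil t/2\rceil}$. The notation $\widetilde O$ hides powers of $\log(2nd)$ and nothing that depends on $\varepsilon$ or $\delta$.

Running time counts arithmetic operations and arbitrary two-qubit gates. Every subroutine runs in time polynomial in $n$, $d$, and its query bound, and we discuss this only where it is not evident. Standard facts on matrices and concentration can be found in [Bha97, Ver18].

### 2.1 Quantum Information

For unitaries let $\mathrm{dist}(U,W)=\min_\phi\|U-e^{i\phi}W\|$. The diamond distance satisfies $\mathrm{dist}\le\mathrm{dist}_\diamond\le2\,\mathrm{dist}$ [HKOT23].

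**Fact 2.1** ([GKKT20]). There is a constant $C_0$ such that the following holds. Measure $N$ copies of a state $\rho$ on $\mathbb C^m$ in independent Haar-random bases, with outcomes $v_i$. Let $\hat\rho=\frac1N\sum_i((m+1)|v_i\rangle\langle v_i|-\mathbb 1)$ and $x=m+\log(1/\delta)$. If $N\ge C_0x$, then $\|\hat\rho-\rho\|\le\sqrt{C_0x/N}$ with probability at least $1-\delta$.

**Fact 2.2** ([HKOT23, Theorem 1.2]). For $m\ge2$ and $\varepsilon<1/8$, learning an $m$-dimensional unitary to diamond distance less than $\varepsilon$ with probability $2/3$ takes $\Omega(m^2/\varepsilon)$ queries, even with inverse and controlled queries.

We use two standard devices for failure probabilities. The first is the *median trick*. If an estimate has error $\alpha$ with probability $2/3$, we repeat it $O(\log(1/\delta))$ times and return an outcome within $2\alpha$ of most outcomes. This has error $3\alpha$ with probability $1-\delta$.

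Second, in all our iterative procedures the cost of a round decays at least geometrically as we go back from the last round. Giving the $i$-th round from the end failure probability $\delta2^{-i}$ therefore costs a factor $O(\log(1/\delta))$ overall. Each algorithmic lemma below succeeds with probability $1-\delta$.

### 2.2 Linear Algebra

Call a matrix $X$ **$(r,\eta)$-small** if $\sigma_{r+1}(X)\le\eta$. Equivalently, $\|Xv\|\le\eta\|v\|$ on a subspace of codimension at most $r$. By Weyl's inequality, both parameters add when matrices are added.

If $X$ has at least as many rows as columns, let $\mathrm{pol}(X)$ be an isometry obtained by replacing all its singular values by $1$.

**Proposition 2.3.** Let $O$ be an isometry. If $X-O$ is $(r,\eta)$-small, then $\mathrm{pol}(X)-O$ is $(3r,2\eta)$-small. Moreover, $\|\mathrm{pol}(X)-X\|_1\le\|X-O\|_1$.

*Proof.* On a subspace of codimension at most $r$ we have $\|Xv\|/\|v\|\in[1-\eta,1+\eta]$. By the Courant–Fischer theorem, at most $r$ singular values lie above this interval and at most $r$ lie below it. Hence $\mathrm{pol}(X)-X$ is $(2r,\eta)$-small, which gives the first claim. The second is Mirsky's inequality $\sum_i|\sigma_i(X)-\sigma_i(O)|\le\|X-O\|_1$. ∎

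The next lemma recovers a unitary near the identity from its high positive powers, with small coefficients. Well-conditioned extrapolation of this kind is familiar from Hamiltonian simulation and learning [LKW19, SMD+24].

**Lemma 2.4.** Let $0<\theta\le2$ and let $J\ge1$ be an integer. There are explicit integers $1\le k_1<\dots<k_J\le2J^2/\theta$ and reals $c_j$, with $|c_j|\le2/k_j$ and $\sum_j|c_j|\le64\theta J$, such that every unitary $T$ with $\|T-\mathbb 1\|\le2\theta$ satisfies
$$\Big\|T-\mathbb 1-\sum_{j=1}^Jc_j(T^{k_j}-\mathbb 1)\Big\|\le4\theta\,2^{-J}.$$

*Proof.* Let $s=\max(1,\lfloor1/(8\theta J)\rfloor)$, $k_j=sj^2$, and $x=1/s\le16\theta J$. Let $c_0,\dots,c_J$ be the Lagrange basis polynomials for the nodes $0^2,1^2,\dots,J^2$, evaluated at $x$. They sum to $1$. For $j\ge1$,
$$|c_j|=\prod_{i\ne j}\frac{|x-i^2|}{|j^2-i^2|}\le\frac{x\,(J!)^2/j^2}{(J-j)!\,(J+j)!/2}\le\frac{2}{sj^2},$$
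which gives both bounds on the coefficients.

If $s=1$, then $x$ is a node and the formula is exact. Otherwise, every eigenphase $\phi$ of $T$ has $|\phi|\le4\theta$, and hence $|\phi|sJ\le1/2$. By the Hermite–Genocchi remainder formula, the error at $x$ in interpolating $y\mapsto e^{i\phi sy}$ is at most
$$\frac{|\phi s|^{J+1}}{(J+1)!}\,x\,(J!)^2\le|\phi|\,(|\phi|sJ)^J\le4\theta\,2^{-J}.\qquad∎$$

### 2.3 Fermions

We use the Jordan–Wigner Majorana operators $\gamma_{2a-1}=\mathsf Z^{\otimes(a-1)}\otimes\mathsf X\otimes\mathbb 1$ and $\gamma_{2a}=\mathsf Z^{\otimes(a-1)}\otimes\mathsf Y\otimes\mathbb 1$, and write $\gamma(v)=\sum_av_a\gamma_a$. Each $O\in\mathrm O(2n)$ has a Gaussian unitary $G(O)$, with a circuit of size $O(n^2)$, such that $G(O)^\dagger\gamma(v)G(O)=\gamma(Ov)$.

Let $\mathcal H$ be the space of $2^n\times2^n$ matrices, with inner product $\langle X,Y\rangle=2^{-n}\mathrm{tr}(X^\dagger Y)$ and norm $\|\cdot\|_2$. The map $\Gamma:v\mapsto\gamma(v)$ is an isometry from $\mathbb C^{2n}$ into $\mathcal H$.

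We identify $\mathcal H$ with $2n$ qubits by letting $|X\rangle$ be $X$ applied to half of a maximally entangled state. Left multiplication by $U$ costs one query. Left or right multiplication by a known unitary costs none.

For real $v$, let $L(v)$ and $R(v)$ be left and right multiplication by $\gamma(v)$, and abbreviate $L_a=L(e_a)$ and $R_a=R(e_a)$. These operators are Hermitian. Each family obeys the Majorana anticommutation relations, and the two families commute with each other.

The *correlation matrix* of a unitary $U$ is the real matrix with entries $M(U)_{ab}=\langle\gamma_a,U^\dagger\gamma_bU\rangle$. This is the transpose of the convention in [Iye25]. Define the *nonlinear part* and the *defect matrix* of $U$ by
$$Y(v)=U^\dagger\gamma(v)U-\gamma(M(U)v),\qquad D(U)=\mathbb 1-M(U)^\intercal M(U).$$
Since $Y(v)$ is orthogonal to every $\gamma_a$, we have $\|Y(v)\|_2^2=v^\intercal D(U)v$ for real $v$. Thus $\ker D(U)$ is the space on which $U$ acts linearly. The Gaussian dimension is invariant under inversion, so it equals $\dim\ker D(U)$. In other words,
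$$\mathcal G_t=\{U:\operatorname{rank}D(U)\le t\}.$$

## 3 Robust Compression

Call a $d\times d$ unitary $u$ a *core* if $\mathbb 1\otimes u$ commutes with $\gamma_1,\dots,\gamma_{2n-t}$. For even $t$ this is no restriction. For odd $t$ it says that $u$ commutes with $\mathsf X_1$, the Pauli $\mathsf X$ on its first qubit.

These Majorana operators generate every operator on the first $n-\lceil t/2\rceil$ qubits. Hence any unitary commuting with them equals $\mathbb 1\otimes u$ for some core $u$. The first part of the next lemma is the compression lemma of [Iye25].

**Lemma 3.1.** A unitary $U$ lies in $\mathcal G_t$ if and only if $U=G_A(\mathbb 1\otimes u)G_B^\dagger$ with $G_A,G_B$ Gaussian and $u$ a core. In that case $\|Y(v)\|\le\sqrt d\,\|Y(v)\|_2$ for all $v$.

*Proof.* Let $U\in\mathcal G_t$, and take orthonormal $b_1,\dots,b_{2n-t}\in\ker D(U)$. Their images under $M(U)$ are orthonormal. Choose Gaussian unitaries with $G_A\gamma_aG_A^\dagger=\gamma(b_a)$ and $G_B\gamma_aG_B^\dagger=\gamma(M(U)b_a)$. Then $G_A^\dagger UG_B$ commutes with $\gamma_1,\dots,\gamma_{2n-t}$. The converse is immediate.

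Gaussian factors only rotate $v$ and conjugate $Y(v)$, so for the norm bound we may take $U=\mathbb 1\otimes u$. The Majorana operators of the first $n-\lceil t/2\rceil$ modes are then fixed. The others have the form $\mathsf Z\otimes\cdots\otimes\mathsf Z\otimes y$ with $y$ of size $d\times d$, and so do their conjugates and the linear parts of those conjugates. Hence $Y(v)$ has this form too, and the bound follows. ∎

We now show that approximate data suffice to construct the Gaussian factors. Passing from approximate commutation to approximate locality is also a step in [AMG25]. We need a version that loses no factor of $n$.

**Lemma 3.2.** Let $U\in\mathcal G_t$, $M=M(U)$, and $D=D(U)$. Let $\hat M$ be a real matrix with $\|\hat M-M\|_1\le\xi$. Let $S\subseteq\mathbb R^{2n}$ be a subspace of dimension $2n-t$ on which $v^\intercal Dv\le\tau^2\|v\|^2$, where $\tau\le1$.

Put $\hat O=\mathrm{pol}(\hat M|_S)$, take an orthonormal basis $(b_a)$ of $S$, and choose Gaussian unitaries with $G_A\gamma_aG_A^\dagger=\gamma(b_a)$ and $G_B\gamma_aG_B^\dagger=\gamma(\hat Ob_a)$ for $a\le2n-t$. Then:

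(a) Some core $u$ satisfies $\|G_A^\dagger UG_B-\mathbb 1\otimes u\|\le4\xi+3t\sqrt d\,\tau$.

(b) If $\hat M-M$ is $(r,\eta)$-small, then $M(G_A(\mathbb 1\otimes u')G_B^\dagger)-M$ is $(3r+5t,2\eta)$-small for every core $u'$.

*Proof.* Let $O=\mathrm{pol}(M|_S)$. At most $t$ singular values of $M|_S$ differ from $1$, and all lie in $[1-\tau^2,1]$. So $O-M|_S$ has rank at most $t$ and trace norm at most $t\tau^2$. Proposition 2.3 gives $\|\hat O-\hat M|_S\|_1\le\xi+t\tau^2$, and therefore
$$\|\hat O-M|_S\|_1\le2\xi+t\tau^2.$$

(a) Split $S$ into $S\cap\ker D$ and its orthogonal complement in $S$, which has dimension at most $t$. In each part, take the right singular vectors of the restriction of $M-\hat O$. Together they form an orthonormal basis $(v_i)$ of $S$, and $Y(v_i)\ne0$ for at most $t$ indices. By Lemma 3.1,
$$\zeta:=\sum_i\|U^\dagger\gamma(v_i)U-\gamma(\hat Ov_i)\|\le2(2\xi+t\tau^2)+t\sqrt d\,\tau\le4\xi+3t\sqrt d\,\tau.$$

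Let $W=G_A^\dagger UG_B$ and $g_i=G_A^\dagger\gamma(v_i)G_A=G_B^\dagger\gamma(\hat Ov_i)G_B$. The $g_i$ are anticommuting Hermitian unitaries with the same span as $\gamma_1,\dots,\gamma_{2n-t}$, and $\sum_i\|[W,g_i]\|=\zeta$.

The maps $X\mapsto(X+g_iXg_i)/2$ are commuting contractions, and the $i$-th moves $W$ by $\|[W,g_i]\|/2$. Applying all of them gives an operator within $\zeta/2$ of $W$ that commutes with every $g_i$. The commutant is a finite-dimensional $*$-algebra, so it contains a polar factor of this operator. That factor is within $\zeta$ of $W$ by Proposition 2.3.

(b) The matrix $\hat M|_S-O$ is $(r+t,\eta)$-small. So $\hat O-O$ is $(3r+3t,2\eta)$-small, and $\hat O-M|_S$ is $(3r+4t,2\eta)$-small. The correlation matrix in question agrees with $\hat O$ on $S$, which has codimension $t$. ∎

## 4 Estimation Subroutines

### 4.1 Correlation Matrices in Operator Norm

The entries of a correlation matrix are expectations of observables that do not commute. We couple all of them at once to Gaussian pointers, as in the joint measurement of Arthurs and Kelly [AK65]. The Fourier readout is that of gradient estimation [Jor05]. Collective weak measurements are used for shadow tomography in [Sin25].

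**Lemma 4.1.** For any $n$-mode unitary $W$ and $0<\alpha\le2$, one can find a real matrix $\hat M$ with $\|\hat M-M(W)\|\le\alpha$ using $O(n\alpha^{-2}\log(1/\delta))$ queries.

*Proof.* By the median trick, constant success probability suffices. Let $m=2n$ and $M=M(W)$. For an $m\times m$ matrix $P$, put $H(P)=\sum_{a,b}P_{ab}R_aL_b$. Let $g(P)\propto\exp(-\frac N4\sum P_{ab}^2)$, normalized so that $g^2$ is the density of independent centered Gaussians of variance $1/N$.

Using $N$ queries, prepare the state with wave function
$$\Psi(P)=g(P)\,\big(e^{iH(P)}|W\rangle\big)^{\otimes N},\qquad P\in\mathbb R^{m\times m}.$$
Measure the $P$ register in the Fourier basis, with kernel $e^{-i\,\mathrm{tr}(X^\intercal P)}$, and output $X/N$. We discretize $P$ at the end.

*Accuracy.* Fix real unit vectors $u,v$ and $\lambda\ge0$. The operator $h=H(uv^\intercal)=R(u)L(v)$ satisfies $h^2=\mathbb 1$ and $\langle W|h|W\rangle=u^\intercal Mv$.

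The function $\Psi$ is entire and has Gaussian decay in real directions. Shifting the contour shows that $e^{\lambda u^\intercal Xv/2}\hat\Psi(X)$ is the Fourier transform of $\Psi(P-i\lambda uv^\intercal/2)$. By Plancherel's theorem,
$$\mathbb E\,e^{\lambda u^\intercal Xv}=e^{N\lambda^2/8}\;\mathbb E_{P\sim g^2}\big\|e^{iH(P)+\lambda h/2}|W\rangle\big\|^{2N}.\tag{1}$$

The anticommutation relations give
$$[H(P),h]=2L(P^\intercal u)L(v)-2R(u)R(Pv),$$
which has norm at most $4\|P\|$. Let $\varphi_s=e^{s(iH(P)+\lambda h/2)}|W\rangle$, and let $f(s)$ be the expectation of $h$ in the normalized state $\varphi_s/\|\varphi_s\|$. Differentiating gives
$$\frac{d}{ds}\ln\|\varphi_s\|^2=\lambda f(s),\qquad f'(s)=\langle i[h,H(P)]\rangle+\lambda(1-f(s)^2)\le4\|P\|+\lambda.$$
Hence $\ln\|\varphi_1\|^2\le\lambda u^\intercal Mv+2\lambda\|P\|+\lambda^2/2$.

The quantity $\sqrt N\|P\|$ is a $1$-Lipschitz function of standard Gaussians with mean at most $2\sqrt m$. So $\mathbb E\,e^{2N\lambda\|P\|}\le e^{4\lambda\sqrt{mN}+2N\lambda^2}$. Substituting into (1),
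$$\mathbb E\,e^{\lambda u^\intercal(X-NM)v}\le e^{4\lambda\sqrt{mN}+3N\lambda^2}.$$
Thus $u^\intercal(X/N-M)v$ exceeds $4\sqrt{m/N}+y$ with probability at most $e^{-Ny^2/12}$. Take a union bound over $u,v$ in a $1/4$-net of the sphere of size at most $9^m$. This gives $\|X/N-M\|=O(\sqrt{m/N})$ with probability $0.99$, so $N=O(n/\alpha^2)$ suffices.

*Implementation.* Truncate $\Psi$ to a cube of polynomial side, and replace $P$ by its rounding to a grid of spacing $\tau=1/\mathrm{poly}(n,N)$. On the cube, $\ln g$ and $(e^{iH(P)})^{\otimes N}$ have polynomial Lipschitz constants. We can therefore make the resulting normalized step function $0.01$-close to $\Psi$ in $L^2$, with $\pi/\tau>3N$. Call its values $\psi_j$. The finite state proportional to $\sum_j|j\rangle\psi_j$ is prepared from one-dimensional discrete Gaussians by controlled Hamiltonian simulation.

For this step function, $X$ modulo $2\pi/\tau$ has density proportional to $\|\sum_je^{-i\tau\,\mathrm{tr}(X^\intercal j)}\psi_j\|^2$. This is because the squared modulus of the Fourier transform of a grid cell has constant periodization. We sample this density by applying a uniformly random frequency offset, followed by the quantum Fourier transform. On the success event, the entries of $X$ have magnitude at most $3N$, so their residues determine them. ∎

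### 4.2 Heisenberg Scaling up to Low Rank

**Lemma 4.2.** Let $U\in\mathcal G_t$ be unknown and $\hat U\in\mathcal G_t$ known, with $\mathrm{dist}(U,\hat U)\le\theta\le2$. For $0<\eta\le\theta$, using $O(n\eta^{-1}\log(1/\delta))$ queries, one can find $\hat O\in\mathrm O(2n)$ such that $M(U)-M(\hat U)\hat O$ is $(r_0,\eta)$-small, where $r_0=O(t\log^{12}(4\theta/\eta))$.

*Proof.* Let $V=U\hat U^\dagger$. Let $S_0$ consist of those $v\in\ker D(U)$ for which $M(U)v\in M(\hat U)\ker D(\hat U)$. This subspace has codimension at most $2t$. There is an $O\in\mathrm O(2n)$ such that, for all $v\in S_0$,
$$V^\dagger\gamma(v)V=\gamma(Ov),\qquad M(U)v=M(\hat U)Ov.$$
It suffices to approximate $O$, at the price of a further $2t$ in the rank. Initially, $O-\mathbb 1$ is $(2t,2\theta)$-small.

*One refinement.* Suppose $O-\hat O$ is $(r,b)$-small with $r\ge2t$, and let $0<a<\min(b,4)$. We improve this to $(12r,a)$ with $O(nb^2/a^3)$ queries at constant failure probability.

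Put $W=VG(\hat O)^\dagger$ and $O'=\hat O^\intercal O$. Let $T$ be the unitary $X\mapsto W^\dagger XW$ on $\mathcal H$. There is a subspace $S\subseteq S_0$, of codimension at most $2r$ in $\mathbb R^{2n}$, on which $T\gamma(v)=\gamma(O'v)$ and $\|(T-\mathbb 1)\gamma(v)\|_2\le b\|v\|$. For unit vectors $v,w\in S$ and any integer $p\ge1$,
$$\big|\langle\gamma(w),(T^p-\mathbb 1-p(T-\mathbb 1))\gamma(v)\rangle\big|=\Big|\sum_{k=0}^{p-1}\langle(T^{-k}-\mathbb 1)\gamma(w),(T-\mathbb 1)\gamma(v)\rangle\Big|\le\binom p2b^2.\tag{2}$$
This bound does not require $S$ to be invariant or $W^p$ to have large Gaussian dimension.

Take $p=\lceil a/(2b^2)\rceil$. Use Lemma 4.1 to get an estimate $\hat M$ of $M(W^p)$ with error $pa/4\le2$, and set $X=\mathbb 1+(\hat M-\mathbb 1)/p$. The number of queries is $p\cdot O(n/(pa)^2)=O(nb^2/a^3)$.

By (2), the compression of $X-O'$ to $S$ has norm at most $a/4+(p-1)b^2/2\le a/2$. A matrix differs from its compression to $S$ by rank at most $4r$, so $X-O'$ is $(4r,a/2)$-small. By Proposition 2.3, $O-\hat O\,\mathrm{pol}(X)$ is $(12r,a)$-small.

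*The schedule.* Let $\beta_i=2^{(5/4)^i}$ and $\eta_i=\eta\beta_i/2$, so that $\eta_0=\eta$. Let $I$ be least with $\eta_I\ge2\theta$. Start from $\hat O=\mathbb 1$, and refine from $b=\eta_{i+1}$ to $a=\eta_i$ for $i=I-1,\dots,0$.

Since $b/a=\beta_i^{1/4}$, round $i$ costs $O(n/(\eta\sqrt{\beta_i}))$ queries, and these costs sum to $O(n/\eta)$. Finally, $(5/4)^I=O(\log(4\theta/\eta))$ and $12<(5/4)^{12}$. So the final rank $2t\cdot12^I+2t$ is as claimed. ∎

### 4.3 Tomography with Relative Error

Consider an experiment that either reports failure or outputs a state. We describe it by a matrix $E\succeq0$, equal to the output state times the success probability. The following lemma is in the spirit of multiscale adaptive tomography [CHL+23, FO24]. The idea of repeatedly halving a regularizer comes from spectral sparsification [KLM+14].

**Lemma 4.3.** Let $E$ act on $\mathbb C^m$, let $0<\mu\le1$, and suppose $\mathrm{tr}(E(E+\mu)^{-1})\le k$ for a known $k\ge1$. With $O(km\mu^{-1}\log(1/\delta))$ runs, one can find $\Sigma$ such that $\frac12(E+\mu)\preceq\Sigma\preceq2(E+\mu)$.

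*Proof.* We obtain this guarantee with $\lambda=2^i\mu$ in place of $\mu$, for decreasing $i$. When $\lambda\ge1$, take $\Sigma=\lambda\mathbb 1$.

Suppose $\Sigma$ works for $2\lambda$. Then $\Sigma\succeq\lambda$ and $\frac12(E+\lambda)\preceq\Sigma\preceq4(E+\lambda)$. Follow the experiment by a measurement whose successful Kraus operator is the contraction $K=\sqrt\lambda\,\Sigma^{-1/2}$. The new experiment has matrix $KEK$ and success probability
$$q=\lambda\,\mathrm{tr}(E\Sigma^{-1})\le2k\lambda.$$

Let $x=m+\log(1/\delta')$, where $\delta'$ is the failure budget of this round. Run the new experiment $N=\lceil C'kx/\lambda\rceil$ times, with $N_1$ successes. Bernstein's inequality gives $N_1=O(Nk\lambda)$ and $|N_1/N-q|=O(\sqrt{k\lambda x/N})$.

Let $\hat E=(N_1/N)\hat\rho$, where $\hat\rho$ is the estimate of Fact 2.1 if $N_1\ge C_0x$, and is zero otherwise. In both cases, for a large enough constant $C'$,
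$$\|\hat E-KEK\|\le\frac{\sqrt{C_0xN_1}}N+\Big|\frac{N_1}N-q\Big|\le\frac\lambda8.$$
So $K^{-1}\hat EK^{-1}-E$ lies between $-\Sigma/8$ and $\Sigma/8$. Since $\Sigma/8\preceq(E+\lambda)/2$, the matrix $K^{-1}\hat EK^{-1}+\lambda$ works for $\lambda$. ∎

### 4.4 Learning an Approximate Core

The optimal algorithm of [HKOT23] assumes an exactly unitary oracle, while our core is only approximately decoupled. We adapt its two ideas, isotropic tomography error and bootstrapping. Our base step works with Choi states, as in [MB25].

**Lemma 4.4.** There is a constant $c_0\in(0,1]$ with the following property. Suppose $d\ge2$, $0<\beta\le1$, and $W$ is a unitary with $\|W-\mathbb 1\otimes u\|\le c_0\beta$ for some $u\in\mathrm U(d)$. Then $O(d^2\beta^{-1}\log(1/\delta))$ queries to $W$ yield a unitary $\hat u$ with $\mathrm{dist}(\hat u,u)\le\beta$.

*Proof.* Let $\kappa$ be a small constant and $c_0=\kappa/3$. Implicit constants in the error bounds below do not depend on $\kappa$. We use $|\cdot\rangle$ and $\|\cdot\|_2$ also for $d\times d$ matrices, normalized in the same way.

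*Constant accuracy.* Suppose $\|W'-\mathbb 1\otimes w\|\le\kappa$ with $W'$ and $w$ unitary. Apply $W'$ to $|0\cdots0\rangle$ and half of a $d$-dimensional maximally entangled state, and postselect on $|0\cdots0\rangle$. With probability at least $(1-\kappa)^2$, this produces $|y\rangle/\|y\|_2$ for a fixed matrix $y$ with $\|y-w\|\le\kappa$.

Apply Fact 2.1 to $O(d^2/\kappa^2)$ copies. Up to phase, the top eigenvector of the estimate is
$$\sqrt{1-s^2}\,|y\rangle/\|y\|_2+s|z\rangle,$$
where $s=O(\kappa)$ with probability $0.9$. By unitary covariance of the estimator, $z$ is uniform on the unit sphere of $y^\perp$.

Write $z=g/\|g\|_2$, where $g$ is a standard Gaussian matrix projected onto $y^\perp$. We have $\mathbb E\|g\|=O(\sqrt d)$ and $\mathbb E\|g\|_2=\Omega(\sqrt d)$, and $z$ is independent of $\|g\|_2$. Hence $\mathbb E\|z\|=O(1)$. By Markov's inequality, with probability $2/3$ the eigenvector, read as a matrix, is within $O(\kappa)$ of $w$ in operator norm, up to phase. Its polar factor $\hat w$ then has $\mathrm{dist}(\hat w,w)=O(\kappa)$. The median trick boosts the success probability.

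*Bootstrapping.* Suppose $\mathrm{dist}(\hat u,u)\le b$ with $\beta<b\le2$. Initially $\hat u=\mathbb 1$ and $b=2$. Let $v$ be $u\hat u^\dagger$, with its phase chosen so that $\|v-\mathbb 1\|\le b$, and let $p=\lceil\sqrt\kappa/b\rceil$.

Up to phase, $(W(\mathbb 1\otimes\hat u^\dagger))^p$ is within $pc_0\beta\le\kappa$ of $\mathbb 1\otimes v^p$. The first step gives $\hat w$, which we rephase so that $\mathrm{tr}\,\hat w\ge0$. Then $\|\hat w-e^{i\phi}v^p\|=O(\kappa)$ for some $\phi\in[-\pi,\pi]$. Taking traces shows that $|\phi|=O(pb+\kappa)=O(pb)$.

Thus $v'=e^{i\phi/p}v$ satisfies $\|v'-\mathbb 1\|=O(b)$. Using $\|v'^p-\mathbb 1-p(v'-\mathbb 1)\|\le\binom p2\|v'-\mathbb 1\|^2$, we get
$$\|\mathbb 1+(\hat w-\mathbb 1)/p-v'\|=O\big(\kappa/p+(p-1)b^2\big)=O(\sqrt\kappa\,b).$$
This is at most $b/4$ for small $\kappa$. Replacing $\hat u$ by $\mathrm{pol}(\mathbb 1+(\hat w-\mathbb 1)/p)\,\hat u$ therefore halves $b$. The round costs $O(d^2/b)$ queries, and the costs form a geometric series. ∎

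## 5 Learning Algorithm

Fix $U\in\mathcal G_t$, and write $M=M(U)$ and $D=D(U)$. We assume $t\ge1$ and treat $t=0$ at the end. Set
$$c=\frac{c_0}{272},\qquad J=\Big\lceil\log_2\frac{128\,nt\sqrt d}{c}\Big\rceil,\qquad B=\frac8c\big(n+Jt\sqrt{nd}\big).$$
Let $r_0$ be the rank bound of Lemma 4.2 for the ratio $4B$, capped at $2n$, and let $r=6r_0+5t$. The numbers $J$, $r_0$, and $r$ are $\widetilde O(1)$, and they do not change from stage to stage.

For $0<\theta\le2$, put $\eta=\theta/B$ and $\nu=c\theta/(t\sqrt d)$. These choices ensure
$$n\eta\le c\theta/8,\qquad8J\sqrt n\,\eta\le\nu,\qquad4\theta\,2^{-J}\le\nu/(32n).\tag{3}$$

**Definition 5.1.** A hypothesis $\hat U\in\mathcal G_t$, given in the form of Lemma 3.1, is *$\theta$-accurate* if $\mathrm{dist}(U,\hat U)\le\theta$ and $M-M(\hat U)$ is $(r,\theta/B)$-small.

For such a hypothesis, $M(\hat U)$ can be computed in time $\mathrm{poly}(n,d)$. We write $V=U\hat U^\dagger$, and let $T$ be the unitary $X\mapsto V^\dagger XV$ on $\mathcal H$. Then $\|T-\mathbb 1\|\le2\theta$. Let $k_j$ and $c_j$ be as in Lemma 2.4.

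> **Algorithm 1: Learning $\mathcal G_t$ at the Heisenberg limit**
>
> **Input:** Query access to $U$, and parameters $t\ge1$, $\varepsilon$, $\delta$.
> **Promise:** $U\in\mathcal G_t$.
> **Output:** A circuit for $\hat U\in\mathcal G_t$ with $\mathrm{dist}_\diamond(U,\hat U)\le\varepsilon$.
>
> 1. Set $\theta=2$. Run Lemma 4.2 with hypothesis $\mathbb 1$ and accuracy $\theta/(4B)$, and set $\hat U=G(\hat O)$.
> 2. While $\theta>\varepsilon/2$:
>    - (a) Compute an estimate $\hat M$ of $M$ by Lemma 5.2.
>    - (b) Compute a subspace $S$ by Lemma 5.3.
>    - (c) Construct $G_A,G_B$ from $\hat M$ and $S$ as in Lemma 3.2.
>    - (d) Run Lemma 4.4 on $G_A^\dagger UG_B$ with $\beta=\theta/8$ to get $\hat u$. If $t$ is odd, replace $\hat u$ by $\mathrm{pol}((\hat u+\mathsf X_1\hat u\mathsf X_1)/2)$.
>    - (e) Set $\hat U=G_A(\mathbb 1\otimes\hat u)G_B^\dagger$, and halve $\theta$.
> 3. Return a circuit for $\hat U$.

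### 5.1 Estimating the Correlation Matrix

**Lemma 5.2.** Given a $\theta$-accurate hypothesis, one can find a real matrix $\hat M$ such that $\Delta=\hat M-M$ is $(2r_0,\eta/4)$-small, $\|\Delta\|_1\le c\theta$, and $\|\Delta\|_F\le\nu$. This takes $(O(n^2)+\widetilde O(nd))\,\theta^{-1}\log(1/\delta)$ queries.

*Proof.* Lemma 4.2 gives a matrix $M_1$ such that $M_1-M$ is $(r_0,\eta/4)$-small. Apart from the factor $\log(1/\delta)$, it costs $O(nB/\theta)$ queries. By the AM–GM inequality, $nB=O(n^2+J^2t^2nd)$.

Next let $\alpha=\nu/(8r_0)$. We have $M(V^k\hat U)_{ab}=\langle\hat U\gamma_a\hat U^\dagger,T^k\gamma_b\rangle$ and $V\hat U=U$. So Lemma 2.4 and (3) give
$$\Big\|M-M(\hat U)-\sum_jc_j\big(M(V^{k_j}\hat U)-M(\hat U)\big)\Big\|\le\frac\nu{32n}\le\frac\alpha2.$$
Use Lemma 4.1 to estimate each $M(V^{k_j}\hat U)$ to error $\alpha/(128\theta J)$. The inverse square of this error is $\widetilde O(d)$, and $k_j=\widetilde O(1/\theta)$. Thus $\widetilde O(nd/\theta)\log(1/\delta)$ queries yield a matrix $M_2$ with $\|M_2-M\|\le\alpha$.

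Let $\hat M$ be $M_1$ plus a best rank-$r_0$ approximation of $M_2-M_1$. Then $\Delta$ is $(2r_0,\eta/4)$-small. Also,
$$\|\Delta\|\le\sigma_{r_0+1}(M_2-M_1)+\alpha\le\eta/4+2\alpha.$$
It follows that $\|\Delta\|_1\le n\eta/2+4r_0\alpha$ and $\|\Delta\|_F\le\sqrt{2n}\,\eta/4+4r_0\alpha$. Since $4r_0\alpha=\nu/2$, both claims follow from (3). ∎

### 5.2 Finding the Gaussian Subspace

**Lemma 5.3.** Given a $\theta$-accurate hypothesis and the estimate of Lemma 5.2, one can find a subspace $S\subseteq\mathbb R^{2n}$ of dimension $2n-t$ on which $v^\intercal Dv\le(10\nu)^2\|v\|^2$. This takes $\widetilde O(nd/\theta)\log(1/\delta)$ queries.

*Proof.* For a linear map $K:\mathbb C^{2n}\to\mathcal H$, write $|K\rangle\!\rangle=\sum_a|a\rangle|Ke_a\rangle$. This vector has norm $\|K\|_F$. Its reduced matrix on the first register, which we call the *index register*, is $(K^\dagger K)^\intercal$. For real symmetric $F$, we have $(F\otimes\mathbb 1)|K\rangle\!\rangle=|KF\rangle\!\rangle$.

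Define two such maps by
$$Zv=\hat UY(v)\hat U^\dagger,\qquad Av=\gamma(v)-\hat U\gamma(\hat Mv)\hat U^\dagger.$$
The map $Z$ is our target, since $Z^\dagger Z=D$. The map $A$ is known. Because $T\gamma(v)=\hat UU^\dagger\gamma(v)U\hat U^\dagger$,
$$\|A+(T-\mathbb 1)\Gamma-Z\|_F=\|\Delta\|_F\le\nu.\tag{4}$$

Let $r'=r+2t$. By $\theta$-accuracy, there is a subspace $S_0\subseteq\ker D\cap\ker D(\hat U)$, of codimension at most $r'$ in $\mathbb R^{2n}$, on which
$$\|(T-\mathbb 1)\gamma(v)\|_2=\|(M-M(\hat U))v\|\le\eta\|v\|.\tag{5}$$
The algorithm does not need to know $S_0$.

*Step 1: taking all commutators at once.* Define
$$\mathcal X=\sum_a|a\rangle\otimes(L_a-R_a),\qquad\mathcal N=\tfrac14\mathcal X^\dagger\mathcal X=\sum_a\frac{\mathbb 1-L_aR_a}2.$$
Let $\Pi$ project onto the eigenvalues of $\mathcal N$ that are at most $2r'$. Then $\mathcal X\Pi/\sqrt{8r'}$ is a contraction.

This contraction has an efficient implementation with a success flag. Work in the basis of Majorana monomials, which is a Bell basis. There $\mathcal N$ is diagonal, and it counts the indices $a$ for which $\gamma_a$ anticommutes with the monomial. If $\mathcal N\le2r'$, prepare the uniform superposition of these indices with success amplitude $\sqrt{\mathcal N/(2r')}$, and otherwise fail. Then apply $L_a$, controlled on $a$.

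The formula for $\mathcal N$ holds in every orthonormal basis of $\mathbb R^{2n}$, and its summands are commuting projectors. In a basis adapted to $S_0$, write $\mathcal N=\mathcal N_0+\mathcal N_1$, where $\mathcal N_0$ collects the terms from $S_0$ and $\mathcal N_1\preceq r'$. On a joint eigenspace with $\mathcal N>2r'$, we have $\mathcal N\le2\mathcal N_0$. So, for an orthonormal basis $(v_i)$ of $S_0$, (5) gives
$$\|\mathcal X(\mathbb 1-\Pi)|V^k\rangle\|^2\le8\langle V^k|\mathcal N_0|V^k\rangle=2\sum_i\|[\gamma(v_i),V^k]\|_2^2\le4nk^2\eta^2.$$

Let $p=k_J$. For every $0\le k\le p$,
$$V^{p-k}[\gamma_a,V^k]=V^p\,(T^k-\mathbb 1)\gamma_a.$$
The factor $V^p$ on the right does not depend on $k$. This is what lets different values of $k$ interfere without inverse or controlled queries. Combining the last two displays,
$$(\mathbb 1\otimes V^{p-k_j})\,\mathcal X\Pi\,|V^{k_j}\rangle=(\mathbb 1\otimes V^p)|K_j\rangle\!\rangle\tag{6}$$
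for a map $K_j$ with $\|K_j-(T^{k_j}-\mathbb 1)\Gamma\|_F\le2\sqrt n\,k_j\eta$.

Put $\tilde Z=A+\sum_jc_jK_j$. By (3), (4), and Lemma 2.4, including its bound $|c_j|k_j\le2$,
$$\|\tilde Z-Z\|_F\le\nu+\sqrt{2n}\cdot4\theta\,2^{-J}+4J\sqrt n\,\eta\le2\nu.\tag{7}$$

*Step 2: damping the known term.* The map $A$ may have a few singular values much larger than $\theta$. We damp them with
$$F=\theta\,(A^\dagger A+\theta^2)^{-1/2}.$$
This is a real symmetric contraction that we can compute, because
$$A^\dagger A=\mathbb 1-M(\hat U)^\intercal\hat M-\hat M^\intercal M(\hat U)+\hat M^\intercal\hat M.$$
The map $Z$ vanishes on $S_0$, so (4) and (5) give $\|A|_{S_0}\|_F\le\nu+\sqrt{2n}\,\eta\le\theta$. Hence $\sum_{i>r'}\sigma_i(A)^2\le\theta^2$, and
$$\|AF\|_F^2=\sum_i\frac{\theta^2\sigma_i(A)^2}{\sigma_i(A)^2+\theta^2}\le w_0^2,\qquad\text{where }w_0=\theta\sqrt{r'+1}.$$

We can prepare $|AF\rangle\!\rangle/w_0$ as a flagged branch without queries. Indeed, $\|\hat M\|\le2$, so from the unit vector $|\Gamma\rangle\!\rangle/\sqrt{2n}$ a linear combination of two known operations prepares $|AF\rangle\!\rangle/(3\sqrt{2n})$. The norm of this branch is known. After attenuating it by a suitable known factor, $O(\sqrt n/\theta)$ rounds of amplitude amplification [BHMT02] bring it to the required length.

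*Step 3: the experiment.* We combine these pieces by the linear-combination method of [CW12]. Let $w_j=\sqrt{8r'}\,|c_j|$ for $j\ge1$, and let $\Lambda=\sum_{j\ge0}w_j$. Then $\theta\le\Lambda=\widetilde O(\theta)$.

1. Prepare a control register in the state $\sum_j\sqrt{w_j/\Lambda}\,|j\rangle$.
2. In branch $0$, prepare $|AF\rangle\!\rangle/w_0$. In every other branch, prepare $|\mathbb 1\rangle\in\mathcal H$.
3. Apply $V$ a total of $p$ times, *unconditionally*. In branch $j\ge1$, after the $k_j$-th application, apply $\mathrm{sign}(c_j)(F\otimes\mathbb 1)\mathcal X\Pi/\sqrt{8r'}$.
4. Succeed if all flags indicate success and the control register is found in its initial state.

By (6), the successful branch is $(\mathbb 1\otimes V^p)|\tilde ZF\rangle\!\rangle/\Lambda$. Keeping only the index register, we obtain an experiment that uses $p=\widetilde O(1/\theta)$ queries and has matrix
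$$E=\Lambda^{-2}F(\tilde Z^\dagger\tilde Z)^\intercal F.$$

*Step 4: reading off the subspace.* Let $\mu=\nu^2/\Lambda^2$, so that $1\le1/\mu=\widetilde O(d)$. Since $Z$ has rank at most $t$, (7) shows that the eigenvalues of $E$ beyond the largest $t$ sum to at most $4\mu$. Thus $\mathrm{tr}(E(E+\mu)^{-1})\le t+4$. Lemma 4.3 returns $\Sigma$ after $\widetilde O(nd)\log(1/\delta)$ runs.

Let $Q$ be the real part of $\Lambda^2F^{-1}\Sigma F^{-1}$. For a real unit vector $v$, the value $v^\intercal Qv$ is within a factor $2$ of
$$\Lambda^2v^\intercal F^{-1}(E+\mu)F^{-1}v=\|\tilde Zv\|_2^2+\nu^2+\frac{\nu^2}{\theta^2}\|Av\|_2^2.$$
If $v\in\ker D$, then $\|\tilde Zv\|_2\le2\nu$ by (7), and $\|Av\|_2\le2\theta+\nu\le3\theta$ by (4). In that case $v^\intercal Qv\le28\nu^2$.

By the Courant–Fischer theorem, the smallest $2n-t$ eigenvalues of $Q$ are therefore at most $28\nu^2$. Let $S$ be the span of their eigenvectors. Every unit vector $v\in S$ has $\|\tilde Zv\|_2^2\le56\nu^2$. By (7), $\|Zv\|_2\le(\sqrt{56}+2)\nu\le10\nu$. ∎

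### 5.3 Correctness and Complexity

*Proof of Theorem 1.1.* Suppose $t\ge1$. Line 1 of Algorithm 1 produces a $2$-accurate hypothesis. We show that each stage turns a $\theta$-accurate hypothesis into a $(\theta/2)$-accurate one, provided its subroutines succeed.

By Lemmas 5.2 and 5.3, Lemma 3.2 applies with $\xi=c\theta$ and $\tau=10\nu$. Part (a) gives a core $u$ with
$$\|G_A^\dagger UG_B-\mathbb 1\otimes u\|\le34c\theta=c_0\theta/8.$$
Lemma 4.4 then returns $\hat u$ with $\mathrm{dist}(\hat u,u)\le\theta/8$.

When $t$ is odd, $u$ commutes with $\mathsf X_1$, so the averaging in line 2(d) does not increase this error. The average is invertible and commutes with $\mathsf X_1$. Its polar factor is therefore a core, and it lies within $\theta/4$ of $u$.

In either case the new hypothesis lies in $\mathcal G_t$, and its distance from $U$ is at most $\theta/8+\theta/4\le\theta/2$. By Lemma 3.2(b), the error in its correlation matrix is $(6r_0+5t,\eta/2)$-small. So it is $(\theta/2)$-accurate. At termination $\theta\le\varepsilon/2$, which gives diamond distance at most $\varepsilon$.

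A stage with failure budget $\delta'$ makes $(O(n^2+d^2)+\widetilde O(nd))\,\theta^{-1}\log(1/\delta')$ queries, and line 1 obeys the same bound. With the budgets of Section 2.1, the total is
$$\big(O(n^2+d^2)+\widetilde O(nd)\big)\,\varepsilon^{-1}\log(1/\delta).$$
If $d\ge n^2$, the term $\widetilde O(nd)$ is $O(d^2)$. Otherwise $\log(2nd)=O(\log(2n))$. Since $d^2\le2^{t+1}$, this is the stated query bound. Every matrix handled classically has dimension $\mathrm{poly}(n,d)$, and every circuit has polynomial size, which gives the running time.

Finally, suppose $t=0$. Lemma 4.2, with $\hat U=\mathbb 1$, $\theta=2$, and $\eta=\varepsilon/(16n)$, has $r_0=0$. It gives $\|M-\hat O\|_1\le\varepsilon/8$ with $O(n^2\varepsilon^{-1}\log(1/\delta))$ queries. Lemma 3.2(a), with $S=\mathbb R^{2n}$ and $\tau=0$, then yields a Gaussian unitary within diamond distance $\varepsilon$ of $U$. ∎

## 6 Lower Bound

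We compare the size of a packing with the dimension of the space spanned by the learner's final states. Dimension counts of this kind appear in unitary discrimination [BMQ22].

*Proof of Theorem 1.2.* For $t\ge2$, the class $\mathcal G_t$ contains $\mathbb 1\otimes u$ for every $u\in\mathrm U(2^{\lfloor t/2\rfloor})$. Rounding the learner's output to the nearest unitary of this form learns $u$ to error $2\varepsilon$. Fact 2.2 then gives $\Omega(2^t/\varepsilon)$. It remains to prove $\Omega(n^2/\varepsilon)$ for Gaussian unitaries, which also covers $t\le1$.

For $g\in\mathrm U(n)$, let $\Phi(g)=\bigoplus_k\wedge^kg$ be the corresponding number-preserving Gaussian unitary. Its eigenphases are the subset sums of the eigenphases of $g$.

*Dimension.* The entries of $\Phi(g)$ are minors of $g$. By Jacobi's identity, the entries of $\det(g)\Phi(g)^\dagger$ are also minors, up to sign. So, up to a global phase, controlled-$\Phi(g)$ and its inverse have entries that are polynomials of degree at most $n$ in the $n^2$ entries of $g$.

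Any adaptively chosen query can be simulated by one call to each of these two oracles. After deferring measurements, the final states of a $q$-query learner therefore span a space of dimension at most
$$\binom{2nq+n^2}{n^2}\le\big(e(1+2q/n)\big)^{n^2}.\tag{8}$$

*Packing.* Let $B_1$, $B_2$, and $B_\infty$ be the unit balls of the trace, Frobenius, and operator norms on $n\times n$ Hermitian matrices. This space has real dimension $n^2$. By the standard norm bound for Gaussian matrices, at least half of $B_2$ has operator norm $O(1/\sqrt n)$. Hence $\mathrm{vol}(B_\infty)/\mathrm{vol}(B_2)\ge(c_1n)^{n^2/2}$ for a constant $c_1>0$.

The balls $B_1$ and $B_\infty$ are polar to each other, so the Blaschke–Santaló inequality gives $\mathrm{vol}(B_1)\mathrm{vol}(B_\infty)\le\mathrm{vol}(B_2)^2$. Thus $\mathrm{vol}(B_\infty)/\mathrm{vol}(B_1)\ge(c_1n)^{n^2}$. A maximal subset of $\frac14B_\infty$ that is $32\varepsilon$-separated in trace norm therefore has size
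$$N\ge\big(c_1n/(128\varepsilon)\big)^{n^2}.\tag{9}$$

Take distinct $H,H'$ in this set, and let $g=e^{iH}$ and $g'=e^{iH'}$. The power series of the exponential gives
$$\|g-g'\|_1\ge(2-e^{1/4})\|H-H'\|_1\ge16\varepsilon.$$
Also $\|g-g'\|\le1/2$. So the eigenphases of $g^\dagger g'$ have magnitude at most $1$, and their magnitudes sum to at least $16\varepsilon$.

For $\varepsilon\le1/8$, adding eigenphases of one sign gives a subset sum $\phi$ with $8\varepsilon\le|\phi|\le2$. Then $\Phi(g)^\dagger\Phi(g')$ has eigenvalues $1$ and $e^{i\phi}$. It follows that
$$\mathrm{dist}_\diamond(\Phi(g),\Phi(g'))\ge\sin(|\phi|/2)>2\varepsilon.$$

*Conclusion.* The learner identifies each of the $N$ unitaries with probability at least $2/3$. For states lying in a common subspace, the probabilities of correct identification sum to at most the dimension of that subspace. Comparing (8) with (9) and taking $n^2$-th roots gives
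$$e\,(1+2q/n)\ge\frac23\cdot\frac{c_1n}{128\,\varepsilon}.$$
For $\varepsilon$ below a small constant, this forces $q=\Omega(n^2/\varepsilon)$. ∎
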